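# A SHORT PROOF OF LOCAL CONVERGENCE FOR SPARSE SECANT UPDATES WITH INACCURATE SECANT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Walker proved that, when the ideal stationary iteration is a local contraction, the sparse Broyden method remains locally $q$-linearly convergent if each accurate secant condition is replaced by any point of a certain box around it. We give a short, self-contained proof of their theorem at full strength. It consists of the Pythagorean theorem, applied to each row of the update, and an induction on one nonincreasing quantity. The same identity gives their main asymptotic theorem for $q$-linearly convergent iterates. It also shows that, in the local convergence theorem, the box can be enlarged to an ellipsoid. As in the original, inaccuracy is confined to the secant conditions.

**Key words.** quasi-Newton methods, Schubert's method, Broyden's method, inaccurate secant conditions, bounded deterioration, local convergence

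## 1. Introduction

Dennis and Walker (1985) asked how far the secant condition in the sparse update of Schubert (1970) and Broyden (1971) can be perturbed without destroying local convergence. Their main result, Theorem 2.2 both there and here, allows each component of the secant vector to be as far from an accurate value as the prediction of the current matrix is. The purpose of this note is to prove that theorem more simply, with no added hypothesis and no weakened conclusion.

The problem is to find a zero $x_*$ of $F:\Omega\subseteq\mathbf R^n\to\mathbf R^n$ by an iteration

$$x_{k+1}=x_k-B_k^{-1}F(x_k). \tag{1.1}$$

Here $B_k$ is the sum of a sparse matrix $A_k$, obtained by updating, and a value of a known function $C:\Omega\to\mathbf R^{n\times n}$. The step (1.1) always uses the exact value $F(x_k)$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for the Frobenius norm. The following assumption is that of Dennis and Walker.

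**The standard hypothesis.** The set $\Omega$ is open and convex, $F$ is differentiable on $\Omega$, and $x_*\in\Omega$ is a zero of $F$ at which $F'$ is nonsingular. For some $\gamma,\gamma_C\ge0$, some $p\in(0,1]$, and all $x\in\Omega$,

$$|F'(x)-F'(x_*)|\le\gamma|x-x_*|^p,\qquad |C(x)-C(x_*)|\le\gamma_C|x-x_*|^p .$$

The original proof is the only one that we know. It has four steps:

1. An auxiliary matrix is constructed and shown to fit the perturbed secant condition as well as sparsity permits.
2. This matrix is inserted in a projection formula for least-change updates from Dennis and Walker (1981).
3. The projections in that formula are shown to commute with diagonal scalings, by means of a limit of alternating projections.
4. The resulting bounded deterioration inequality is passed to a general convergence theorem, Dennis and Walker (1981, Thm. A2.1).

The proof below omits the first three steps and replaces the fourth by a direct induction. Let $A_*$ be the ideal value of $A_k$, and let $G$ be the matrix nearest to $A_*$ among the sparse matrices that best fit the *accurate* secant condition. Accuracy says that $G$ is close to $A_*$, and the box condition implies that the update moves no row farther from the corresponding row of $G$. Bounded deterioration is then the triangle inequality. No result from the quasi-Newton literature is used.

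The ingredients have clear precedents. The closest is the theory of Martínez (1990), (1992), who compares an update with a nearest point of the secant manifold and recovers in this way the main results of Dennis and Walker (1981). We borrow that idea. The manifold onto which an inaccurate update projects need not pass close enough to $A_*$, however, so we take the comparison point from the accurate manifold. Row-by-row analysis of the sparse update goes back to Broyden (1971) and Marwil (1979). That a relaxed projection does not increase distances to points of its target set is the basis of the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954). For relaxed Broyden updates, see Moré and Trangenstein (1976) and Kelley (1995, Chap. 7). Steihaug (1984) studied sparse symmetric updates that leave a residual in the secant equation. Our induction is a condensed form of that of Broyden, Dennis and Moré (1973). The contribution here is to combine these ideas so that the box theorem reduces to one identity, (2.8) below.

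Section 2 contains the complete proof. The later sections, which are not needed for it, draw further consequences from (2.8). In §3 we recover Theorem 3.1 of Dennis and Walker (1985), on which their estimates of asymptotic speed rest. In §4 we enlarge the box and, under the standard hypothesis and with exact values in (1.1), obtain local convergence for a secant condition of Barrera and Dennis (1979) that the original theorem does not cover.

## 2. The box of secant conditions and local linear convergence

Let $\varepsilon_1,\dots,\varepsilon_n$ be the standard basis of $\mathbf R^n$, and write $[v]_i=\varepsilon_i^Tv$. Let $\mathbf Z\subseteq\mathbf R^{n\times n}$ consist of the matrices that vanish outside a fixed pattern of positions. Let $P_i$ set to zero those components $j$ of a vector for which $(i,j)$ is outside the pattern. Thus $[Xs]_i=[XP_is]_i$ for $X\in\mathbf Z$.

Put $J(s)=\{i:P_is\ne0\}$. The *sparse secant update* of $A\in\mathbf Z$ determined by $s,y\in\mathbf R^n$ is

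$$A_+=A+\sum_{i\in J(s)}\frac{[y-As]_i}{|P_is|^2}\,\varepsilon_i(P_is)^T . \tag{2.1}$$

Clearly $A_+\in\mathbf Z$, and $[A_+s]_i=[y]_i$ for $i\in J(s)$. If $s=0$, the sum is empty and $A_+=A$. The vector $y$ is called the *secant condition*.

For $s\ne0$, let $\mathbf M(w,s)$ be the set of members of $\mathbf Z$ at least Frobenius distance from $\mathbf Q(w,s)=\{X\in\mathbf R^{n\times n}:Xs=w\}$. For a subspace $\mathbf S$ of matrices, $P_{\mathbf S}$ is the Frobenius-orthogonal projection onto $\mathbf S$, and $P_{\mathbf S}^\perp=I-P_{\mathbf S}$. Set

$$A_*=P_{\mathbf Z}[F'(x_*)-C(x_*)],\qquad B_*=A_*+C(x_*),\qquad \sigma(x,x_+)=\max\{|x-x_*|,|x_+-x_*|\}.$$

A *choice rule* $\chi$ assigns a nonempty set $\chi(x,x_+)\subseteq\mathbf R^n$ to each pair $x,x_+\in\Omega$.

**DEFINITION 2.1** (Dennis and Walker). The rule $\chi$ is *accurate* if, for some $\alpha\ge0$,

$$\|P^\perp_{\mathbf Z\cap\mathbf Q(0,s)}(G-A_*)\|\le\alpha\,\sigma(x,x_+)^p \tag{2.2}$$

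whenever $x,x_+\in\Omega$, $s=x_+-x\ne0$, $w\in\chi(x,x_+)$, and $G\in\mathbf M(w,s)$.

The *box* $\mathbf B(v,w)$ consists of the vectors $Tv+(I-T)w$, where $T$ is diagonal with entries in $[-1,1]$. Equivalently,

$$\mathbf B(v,w)=\{y:\ |[y-w]_i|\le|[v-w]_i|\ \text{ for } i=1,\dots,n\}. \tag{2.3}$$

**THEOREM 2.2** (Dennis and Walker). *Assume the standard hypothesis, let $\chi$ be accurate, and suppose that $B_*$ is invertible with*

$$|I-B_*^{-1}F'(x_*)|\le r_*<1 .$$

*For each $r\in(r_*,1)$ there exist $\varepsilon_r,\delta_r>0$ with the following property. Let $x_0\in\Omega$ and $A_0\in\mathbf Z$ satisfy $|x_0-x_*|<\varepsilon_r$ and $|A_0-A_*|<\delta_r$, and put $B_0=A_0+C(x_0)$. Then the iteration*

$$\begin{aligned}
&x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad s_k=x_{k+1}-x_k,\\
&y_k\in\mathbf B(A_ks_k,w_k)\quad\text{for some } w_k\in\chi(x_k,x_{k+1}),\\
&A_{k+1}=\text{the update (2.1) of } A_k \text{ determined by } s_k,\ y_k,\\
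&B_{k+1}\in\{A_{k+1}+C(x_{k+1}),\ A_{k+1}+C(x_k)\}
\end{aligned} \tag{2.4}$$

*is well defined, however the choices are made, and $|x_{k+1}-x_*|\le r|x_k-x_*|$ for all $k\ge0$. Moreover, $\|B_k\|$ and $\|B_k^{-1}\|$ are uniformly bounded.*

*Proof.* Put $\mu=1+\|B_*\|+\|B_*^{-1}\|$. By the continuity of matrix inversion at $B_*$, the continuity of $C$ at $x_*$, and the definition of $F'(x_*)$, there is a $\rho>0$ with the following property. If $|x-x_*|$, $|z-x_*|$, and $\|A-A_*\|$ are all at most $\rho$, then $x,z\in\Omega$, the matrix $B=A+C(z)$ is invertible with $\|B\|,\|B^{-1}\|\le\mu$, and

$$|I-B^{-1}F'(x_*)|\le\frac{r+r_*}{2},\qquad |F(x)-F'(x_*)(x-x_*)|\le\frac{r-r_*}{2\mu}\,|x-x_*| .$$

For such $x$ and $B$,

$$\begin{aligned}
|x-B^{-1}F(x)-x_*|&\le|I-B^{-1}F'(x_*)|\,|x-x_*|+\mu\,|F(x)-F'(x_*)(x-x_*)|\\
&\le r|x-x_*| .
\end{aligned} \tag{2.5}$$

Let $K=2\alpha/(1-r^p)$, so that $2\alpha+Kr^p=K$, and define

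$$\phi_k=\|A_k-A_*\|+K|x_k-x_*|^p .$$

Choose $\varepsilon_r\in(0,\rho]$ and $\delta_r>0$ with $\sqrt n\,\delta_r+K\varepsilon_r^p\le\rho$. We show by induction that $x_0,\dots,x_k$ lie within $\rho$ of $x_*$ and that $\phi_k\le\rho$. This holds for $k=0$ because $\|\cdot\|\le\sqrt n\,|\cdot|$.

Suppose that it holds for $k$. Then the first paragraph applies to $x_k$ and $B_k$. Hence $B_k$ is invertible, $\|B_k\|,\|B_k^{-1}\|\le\mu$, and $|x_{k+1}-x_*|\le r|x_k-x_*|\le\rho$. In particular, $x_{k+1}\in\Omega$ and $\sigma(x_k,x_{k+1})=|x_k-x_*|$. Inequality (2.7) of Lemma 2.3 below, which is trivial when $s_k=0$, now gives

$$\phi_{k+1}\le\|A_k-A_*\|+(2\alpha+Kr^p)\,|x_k-x_*|^p=\phi_k\le\rho .$$

This completes the induction, in the course of which every assertion has been proved. ∎

**LEMMA 2.3.** *Let $\chi$ be accurate, $x,x_+\in\Omega$, $s=x_+-x\ne0$, and $w\in\chi(x,x_+)$. The point $G$ of $\mathbf M(w,s)$ nearest to $A_*$ satisfies*

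$$\|G-A_*\|\le\alpha\,\sigma(x,x_+)^p. \tag{2.6}$$

*If $A\in\mathbf Z$ and $y\in\mathbf B(As,w)$, then the update (2.1) satisfies $\|A_+-G\|\le\|A-G\|$, and consequently*

$$\|A_+-A_*\|\le\|A-A_*\|+2\alpha\,\sigma(x,x_+)^p . \tag{2.7}$$

*Proof.* The equation $Xs=w$ confines each row of $X$ to a hyperplane with normal $s$, so the distance from any $X$ to $\mathbf Q(w,s)$ is $|Xs-w|/|s|$. As $X$ ranges over $\mathbf Z$, the components $[Xs]_i$ with $i\in J(s)$ take arbitrary values independently, and the others vanish. Therefore

$$\mathbf M(w,s)=\{X\in\mathbf Z:\ [Xs]_i=[w]_i\ \text{ for } i\in J(s)\}.$$

This set is a translate of $\mathbf Z\cap\mathbf Q(0,s)$. Since $G$ is its nearest point to $A_*$, the matrix $G-A_*$ is orthogonal to that subspace, and (2.2) becomes (2.6).

Now compare the $i$th rows of $A-G$ and $A_+-G$. They are equal if $i\notin J(s)$. If $i\in J(s)$, they differ only in their components along the unit vector $P_is/|P_is|$, and these components are $[As-w]_i/|P_is|$ and $[y-w]_i/|P_is|$, respectively. By the Pythagorean theorem, for every $y\in\mathbf R^n$,

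$$\|A-G\|^2-\|A_+-G\|^2=\sum_{i\in J(s)}\frac{[As-w]_i^2-[y-w]_i^2}{|P_is|^2}. \tag{2.8}$$

If $y\in\mathbf B(As,w)$, each term on the right is nonnegative by (2.3). Hence $\|A_+-G\|\le\|A-G\|$, and

$$\|A_+-A_*\|\le\|A-G\|+\|G-A_*\|\le\|A-A_*\|+2\|G-A_*\| .$$

With (2.6), this is (2.7). ∎

The proof of Theorem 2.2 is now complete. Of the standard hypothesis it used only that $x_*$ is a zero of $F$ interior to $\Omega$, that $F$ is differentiable at $x_*$, and that $C$ is continuous at $x_*$. Since $\phi_k$ involves $A_k$ rather than $B_k$, errors in the computed part do not accumulate, and the two choices of $B_{k+1}$ need no separate treatment.

Dennis and Walker (1985, Cor. 2.6) also treat the case in which one knows only a set containing an accurate secant condition. That result follows directly from (2.3).

**COROLLARY 2.4.** *Under the hypotheses of Theorem 2.2, its conclusions hold if $y_k$ is chosen as follows. Take a set $Y_k$ that meets $\chi(x_k,x_{k+1})$. Let $[\hat y_k]_i$ be the point nearest to $[A_ks_k]_i$ in the smallest closed interval containing $\{[y]_i:y\in Y_k\}$. Take any $y_k\in\mathbf B(A_ks_k,\hat y_k)$.*

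*Proof.* Let $w\in Y_k\cap\chi(x_k,x_{k+1})$. Since $[\hat y_k]_i$ lies between $[A_ks_k]_i$ and $[w]_i$,

$$|[y_k-w]_i|\le|[A_ks_k-\hat y_k]_i|+|[\hat y_k-w]_i|=|[A_ks_k-w]_i| .$$

Thus $y_k\in\mathbf B(A_ks_k,w)$. ∎

## 3. Asymptotic speed of convergence

So far only the sign of (2.8) has mattered. Along a $q$-linearly convergent sequence its left side tends to zero, and this gives Theorem 3.1 of Dennis and Walker (1985).

Write the secant conditions in (2.4) as

$$y_k=T_kA_ks_k+(I-T_k)w_k,\qquad T_k=\operatorname{diag}(t_{1k},\dots,t_{nk}),\qquad |t_{ik}|\le1 .$$

For $i\in J(s_k)$, put $\bar t_{ik}=t_{ik}$ and $u_{ik}=P_is_k/|P_is_k|$. For other $i$, put $\bar t_{ik}=0$ and $u_{ik}=0$.

**THEOREM 3.1** (Dennis and Walker). *Assume the hypotheses of Theorem 2.2. Suppose that (2.4), started from some $x_0$ and some $A_0\in\mathbf Z$, produces a sequence that converges $q$-linearly to $x_*$ and never equals $x_*$. Then, for $i=1,\dots,n$,*

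$$\lim_{k\to\infty}\omega_{ik}\,[(B_k-B_*)u_{ik}]_i=0,\qquad \lim_{k\to\infty}\omega_{ik}\,\frac{[(B_k-B_*)s_k]_i}{|s_k|}=0, \tag{3.1}$$

*both with $\omega_{ik}=(1-\bar t_{ik}^{\,2})^{1/2}$ and with $\omega_{ik}=1-|\bar t_{ik}|$.*

*Proof.* The second weight is at most the first, so we consider only the first. No $s_k$ vanishes, for otherwise $F(x_k)=0$ and the sequence would remain at $x_k\ne x_*$. Let $\sigma_k=\sigma(x_k,x_{k+1})$, and let $G_k$ be the matrix of Lemma 2.3 at step $k$.

Linear convergence gives $\sum\sigma_k^p<\infty$. By (2.7), the nonnegative sequence $\|A_k-A_*\|+2\alpha\sum_{j\ge k}\sigma_j^p$ is nonincreasing, so $\|A_k-A_*\|$ has a finite limit. Since $G_k\to A_*$ by (2.6), both $\|A_k-G_k\|$ and $\|A_{k+1}-G_k\|$ tend to that limit. With $E_k=A_k-G_k$, identity (2.8) therefore gives

$$\sum_{i=1}^n(1-\bar t_{ik}^{\,2})\,[E_ku_{ik}]_i^2=\|A_k-G_k\|^2-\|A_{k+1}-G_k\|^2\to0 .$$

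This is the first limit in (3.1) with $E_k$ in place of $B_k-B_*$. The second follows for $E_k$, because $[E_ks_k]_i=|P_is_k|\,[E_ku_{ik}]_i$ and $|P_is_k|\le|s_k|$. Finally,

$$(B_k-B_*)-E_k=\big(B_k-A_k-C(x_*)\big)+(G_k-A_*)\to0,$$

so both limits hold as stated. ∎

The original statement also assumes that $\{\|B_k\|\}$ is bounded, which the proof shows to be automatic. A rate of convergence follows in the manner of Dennis and Moré (1974); compare Dennis and Walker (1985, Cor. 3.2).

**COROLLARY 3.2.** *If, in Theorem 3.1, $|\bar t_{ik}|\le\tau<1$ for all $i$ and $k$, then*

$$\limsup_{k\to\infty}\frac{|x_{k+1}-x_*|}{|x_k-x_*|}\le|I-B_*^{-1}F'(x_*)|\le r_* .$$

*Proof.* Put $e_k=x_k-x_*$. Since $|s_k|=O(|e_k|)$, (3.1) gives $(B_k-B_*)s_k=o(|e_k|)$. Hence $B_*s_k=-F(x_k)+o(|e_k|)=-F'(x_*)e_k+o(|e_k|)$, and so $e_{k+1}=[I-B_*^{-1}F'(x_*)]e_k+o(|e_k|)$. ∎

## 4. An application

The box makes every term of the sum in (2.8) nonnegative, but §2 needs this only for the sum. Define the possibly degenerate inner product and seminorm

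$$\langle a,b\rangle_s=\sum_{i\in J(s)}\frac{[a]_i[b]_i}{|P_is|^2},\qquad |a|_s=\langle a,a\rangle_s^{1/2}.$$

**PROPOSITION 4.1.** *Under the hypotheses of Theorem 2.2, its conclusions hold, with the constants constructed in §2, if the requirement on $y_k$ in (2.4) is weakened to*

$$|y_k-w_k|_{s_k}\le|A_ks_k-w_k|_{s_k}\quad\text{for some } w_k\in\chi(x_k,x_{k+1}). \tag{4.1}$$

*In particular, they hold if each $y_k$ minimizes $\|A_{k+1}-A_k\|$ over a compact convex set $Y_k$ that meets $\chi(x_k,x_{k+1})$.*

*Proof.* Condition (4.1) says that the right side of (2.8) is nonnegative, which was the only use made of the box. This proves the first statement.

For the second, take $w_k\in Y_k\cap\chi(x_k,x_{k+1})$ and drop the index $k$. By (2.1), $\|A_+-A\|=|y-As|_s$. Since $y$ minimizes this quantity on the segment from $y$ to $w$, we have $\langle As-y,\,y-w\rangle_s\ge0$. Hence $|As-w|_s^2\ge|As-y|_s^2+|y-w|_s^2$, which implies (4.1). ∎

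For a given $w_k$, condition (4.1) describes an ellipsoid containing the box, unbounded in any coordinates outside $J(s_k)$. When $\mathbf Z=\mathbf R^{n\times n}$ and $s_k\ne0$, it is the Euclidean ball centered at $w_k$ with $A_ks_k$ on its boundary.

Consider now the proposal of Barrera and Dennis (1979), as it is described by Dennis and Walker (1985, §2). Here $\mathbf Z=\mathbf R^{n\times n}$ and $C=0$. The difference $w_k=F(x_{k+1})-F(x_k)$ is known only to lie in a closed Euclidean ball $Y_k$, and $y_k$ is the point of $Y_k$ nearest to $A_ks_k$. Dennis and Walker observe that this choice came without a convergence analysis and can fall outside their box. For example, let $A_ks_k=(1,0)^T$ and $w_k=(5,0)^T$, and let $Y_k$ have center $(5,3)^T$ and radius $3$. Then $y_k=(2.6,1.2)^T$, while the box is $[1,9]\times\{0\}$.

Proposition 4.1 covers this choice under the standard hypothesis. Indeed, $A_*=B_*=F'(x_*)$, so we may take $r_*=0$. For the rule $\chi(x,x_+)=\{F(x_+)-F(x)\}$, the left side of (2.2) is the distance from $F'(x_*)$ to $\mathbf Q(w,s)$. By the mean value inequality, this distance satisfies

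$$\frac{|F(x_+)-F(x)-F'(x_*)s|}{|s|}\le\gamma\,\sigma(x,x_+)^p ,$$

so $\chi$ is accurate. Also, $y_k$ minimizes $\|A_{k+1}-A_k\|$ over $Y_k$, because $|\cdot|_s=|\cdot|/|s|$ for $s\ne0$. Thus, provided that each $Y_k$ contains $w_k$ and that (1.1) uses exact values of $F$, the Barrera–Dennis secant conditions give local $q$-linear convergence with any prescribed ratio $r\in(0,1)$.

## REFERENCES

S. AGMON (1954), *The relaxation method for linear inequalities*, Canad. J. Math., 6, pp. 382–392.

P. BARRERA AND J. E. DENNIS JR. (1979), *When to stop making quasi-Newton updates*, presented at the Tenth International Symposium on Mathematical Programming, Montreal.

C. G. BROYDEN (1971), *The convergence of an algorithm for solving sparse nonlinear systems*, Math. Comp., 25, pp. 285–294.

C. G. BROYDEN, J. E. DENNIS JR. AND J. J. MORÉ (1973), *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12, pp. 223–245.

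J. E. DENNIS JR. AND J. J. MORÉ (1974), *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28, pp. 549–560.

J. E. DENNIS JR. AND H. F. WALKER (1981), *Convergence theorems for least-change secant update methods*, SIAM J. Numer. Anal., 18, pp. 949–987.

——— (1985), *Least-change sparse secant update methods with inaccurate secant conditions*, SIAM J. Numer. Anal., 22, pp. 760–778.

C. T. KELLEY (1995), *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia.

J. M. MARTÍNEZ (1990), *Local convergence theory of inexact Newton methods based on structured least change updates*, Math. Comp., 55, pp. 143–167.

——— (1992), *On the relation between two local convergence theories of least-change secant update methods*, Math. Comp., 59, pp. 457–481.

E. S. MARWIL (1979), *Convergence results for Schubert's method for solving sparse nonlinear equations*, SIAM J. Numer. Anal., 16, pp. 588–604.

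J. J. MORÉ AND J. A. TRANGENSTEIN (1976), *On the global convergence of Broyden's method*, Math. Comp., 30, pp. 523–540.

T. S. MOTZKIN AND I. J. SCHOENBERG (1954), *The relaxation method for linear inequalities*, Canad. J. Math., 6, pp. 393–404.

L. K. SCHUBERT (1970), *Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian*, Math. Comp., 24, pp. 27–30.

T. STEIHAUG (1984), *On the sparse and symmetric least-change secant update*, Math. Comp., 42, pp. 521–533.
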